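# Averaged level methods: the sharp constant and square-summable errors

Claude

*Autonomous unpublished manuscript*

The level method of Lemaréchal, Nemirovskii and Nesterov minimizes a convex function with subgradients bounded by $L$, on a convex set of diameter $D$, within $c\,(LD/\varepsilon)^2$ oracle calls, where $c\ge4$. We study a variant that averages the projections onto all level sets of the model. Its only parameter is an arbitrary length $\rho>0$. It is not told $L$, $\varepsilon$, or the distance $d$ from its starting point to a solution. On any closed convex subset of a Hilbert space it needs at most
$$(Ld/\varepsilon)^2+O\big(L\rho/\varepsilon+\ln(2+d/\rho)\big)$$
calls. In high dimension, no deterministic method has a smaller leading constant, and none that is ignorant of $\varepsilon$ has a bounded remainder.

A second variant, on a bounded set and with $\rho=D$, has errors whose squares sum to $O(L^2D^2)$, without knowing the optimal value. Its error on each fixed problem is therefore $o(N^{-1/2})$, even in infinite dimension. The first estimate extends to saddle-point problems and monotone variational inequalities on bounded sets, with $d$ replaced by the radius of the set about the starting point. Only oracle calls are counted; each step requires a one-dimensional integral of projections.

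**Key words:** nondifferentiable optimization, level methods, parameter-free methods, saddle points, variational inequalities.

## 0. Introduction

**0.1.** Let a convex function $f$ be given on a closed convex set $Q$ by an oracle that returns values and subgradients of norm at most $L$. The level method of [LNN 1991] chooses a level between the best known value and the minimum of the cutting-plane model. It then projects the current point onto the corresponding level set of the model. If $Q$ has diameter $D$, accuracy $\varepsilon$ is reached after
$$M(\varepsilon)\le c(\lambda)\,(LD/\varepsilon)^2,\qquad \min_\lambda c(\lambda)=4, \tag{0.1}$$
steps. The method uses neither $L$ nor $\varepsilon$, so one run serves all accuracies. On a ball of high dimension, about $\frac14(LD/\varepsilon)^2$ steps are necessary [NYu 1983].

This leaves three questions.

- Can the factor 16 between the two bounds be removed by a method that still does not know $\varepsilon$?
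- Can $D$ be replaced, at no multiplicative cost, by the unknown distance $d$ from the starting point to a solution?
- The lower bound uses a different function for each $\varepsilon$. Must a single function be equally hard at all accuracies?

**0.2.** Answers are known when the method has extra information. Given $L$, $d$ and the number $N$ of steps, the bundle method of [DTe 2016] attains the exact minimax error $Ld/\sqrt N$. The optimal fixed-step methods for a given $N$ are classified in [ZG 2026]. Exact line or subspace searches can replace the knowledge of these parameters [DTa 2020], but they go beyond a first-order oracle. If the optimal value $f^*$ is known, Polyak's rule [Po. 1969] gives
$$\sum_i (f(x_i)-f^*)^2\le L^2d^2, \tag{0.2}$$
which answers all three questions.

Without such information the available estimates are weaker. If $N$ is unknown, dual averaging tuned to $L$ and $d$ loses a factor 2 in the number of steps [Ne. 2009]. If $d$ and $f^*$ are unknown, the estimate of [HK 2019] loses a logarithmic factor and that of [CH 2022] a doubly logarithmic one. The method of [DM 2023] has the right order asymptotically, with a logarithmic factor in its finite-time bound.

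Later level methods [Ki. 1995], [BN 2005], [La. 2015], [JTZ 2026] obtain optimal orders of complexity with limited memory, or under unknown smoothness and growth. Other recent work improves the order in (0.1) for special sets or in low dimension [BGMM 2026], [MG 2026], [OG 2026]. We know of no earlier first-order method that attains the constant 1, or an estimate of type (0.2), without extra information.

**0.3.** Our *Averaged Level Method* does not choose a level. It projects the starting point onto every level set of a normalized model and calls the oracle at a weighted average of these projections. For every $\rho>0$ and $0<\varepsilon\le Ld$, we prove that it needs at most
$$M(\varepsilon)\le \Big(\frac{Ld}{\varepsilon}\Big)^2+4+10^4\Big(\frac{3L\rho}{\varepsilon}+2\ln\frac d\rho\Big) \tag{0.3}$$
calls (Theorem 1). The set $Q$ may be unbounded. The cost of not knowing the parameters is thus additive, and it is only $O(\ln(2+d/\rho))$ in the whole range $\varepsilon\ge L\rho$.

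If $Q$ is a ball and we start at its center, the same estimate holds for the computable gap of [LNN 1991], with $d=D/2$. Its leading term is then exactly the lower bound $\frac14(LD/\varepsilon)^2$.

Let $f^*(i)$ be the best value found in $i$ calls. On a bounded set, a restarted variant with $\rho=D$ satisfies
$$\sum_{i\ge1}(f^*(i)-f^*)^2\le C\,(LD)^2 \tag{0.4}$$
with an absolute constant $C$ (Theorem 2). Estimate (0.1) says that the numbers $4^{-k}M(2^{-k}LD)$, $k\ge0$, are bounded. Estimate (0.4) says that, on each fixed problem, their sum is bounded.

**0.4.** The argument for (0.3) runs as follows. Put the starting point at the origin. Suppose that a point $u$ lies at depth at least $\delta$ behind each of $N$ cuts with unit normals $g_j$:
$$\langle g_j,u-x_j\rangle\le-\delta .$$
In the variables $y=u/\delta$ and $\tau=1/\delta$ these constraints are linear, and the desired conclusion is that $N$ can hardly exceed $|y|^2$. All accuracies thus fit into one convex problem with one extra variable.

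We handle $y$ by projection and $\tau$ by integration against a log-concave weight. Each step then reduces the total weight at least as much as it would if $\tau$ were known, with no error term (Lemma 2.2). The unknown $\tau$ is paid for once, at the end.

Several ingredients are borrowed. Projection from a fixed center is used in [BN 2005], and normalized cuts in [Ne. 2004]. Exponential weights for quadratic losses come from online prediction [Vo. 2001], [HAK 2007], and a related average over step sizes appears in [EK 2016]. A lifting by one level coordinate, whose logarithmic cost is paid once, is used for smooth problems in [OG 2026]. The online arguments assume bounded losses or observations. Ours are unbounded, and Lemma 2.2 deals with this.

**0.5.** Section 3 treats saddle points and variational inequalities. Section 4 shows that, among deterministic methods for minimization, the leading constant in (0.3) is optimal and (0.4) is optimal up to $C$. It also shows that some unbounded remainder in (0.3) is necessary.

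The results have limits. We do not treat functional constraints, arithmetic complexity or numerical performance. The constant $10^4$ is not optimized, and the remainder in (0.3) dominates at moderate accuracy. When $(Ld/\varepsilon)^2$ is very small compared with $\ln(d/\rho)$, the estimate of [CH 2022] is better than (0.3).

**Main notations.** $E$ is a real Hilbert space, for instance $\mathbb R^n$, with norm $|\cdot|$. The projection of $x$ onto a nonempty closed convex set $K$ is $\pi(x,K)$, and $a_+=\max\{a,0\}$. The letter $C$ denotes absolute constants. Throughout, $\eta=10^{-4}$.

## 1. Problems

**(Min)** *minimize $f(x)$ over $x\in Q$.*

*Data:* $Q\subset E$ is nonempty, closed and convex. The function $f$ is convex on $Q$ and attains its minimum $f^*$ at a point $x^*$.

*Oracle:* returns $f(x)$ and a subgradient $f'(x)$ with $|f'(x)|\le L$.

*Accuracy measure:* $\varepsilon(x)=f(x)-f^*$.

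**(Sad)** *find a saddle point of $f(v,w)$ on $Q=Q'\times Q''$.*

*Data:* $Q'$ and $Q''$ are nonempty, closed, convex and bounded. The function $f$ is convex in $v$ and concave in $w$.

*Oracle:* at $x=(v,w)$, returns $F(x)=(f'_v(x),-f'_w(x))$ with $|F(x)|\le L$.

*Accuracy measure:* $\varepsilon(v,w)=\sup_{Q''}f(v,\cdot)-\inf_{Q'}f(\cdot,w)$.

**(Var)** *find $x\in Q$ with $\langle F(u),u-x\rangle\ge0$ for all $u\in Q$.*

*Data:* $Q$ is nonempty, closed, convex and bounded, and $F$ is monotone on $Q$.

*Oracle:* returns $F(x)$, with $|F(x)|\le L$.

*Accuracy measure:* $\varepsilon(x)=\sup_{u\in Q}\langle F(u),x-u\rangle$.

The methods below know $Q$ but not $L$.

## 2. Methods for (Min)

### 2.1. Notation

Search points $x_1,\dots,x_i$ with nonzero subgradients give rise to the following objects.

*Cuts and model:* $\ell_j(x)=f(x_j)+\langle f'(x_j),x-x_j\rangle$ and $f_i=\max_{j\le i}\ell_j$.

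*Best value:* $f^*(i)=\min_{j\le i}f(x_j)$.

*Gap* (for bounded $Q$): $\Delta(i)=f^*(i)-\min_Qf_i$.

*Normalized model:*
$$\psi_i(x)=\max_{j\le i}\frac{\ell_j(x)-f^*(i)}{|f'(x_j)|},\qquad \psi_0\equiv-\infty .$$

*Level sets and projections:* for $\tau>0$,
$$Q_i(\tau)=\{x\in Q\mid \psi_i(x)\le-1/\tau\},\qquad z_i(\tau)=\pi(x_1,Q_i(\tau)).$$

*Weights:*
$$\omega_i(\tau)=\rho\,\exp\big(-\rho\tau-\eta\,\tau^2|z_i(\tau)-x_1|^2\big),$$
with $\omega_i(\tau)=0$ when $Q_i(\tau)$ is empty.

**Remark 2.1.1.** For $i\ge1$ the function $\psi_i$ is convex and continuous. With $g_i=f'(x_i)/|f'(x_i)|$, we have
$$\psi_i\ge\psi_{i-1},\qquad \psi_i(x)\ge\langle g_i,x-x_i\rangle,\qquad |g_i|=1. \tag{2.1}$$
This holds because $f^*(i)$ is nonincreasing and does not exceed $f(x_i)$.

**Remark 2.1.2.** Since $|f'(x_j)|\le L$, for every $\delta>0$
$$f_i(u)\le f^*(i)-L\delta\quad\Longrightarrow\quad\psi_i(u)\le-\delta. \tag{2.2}$$

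### 2.2. A preliminary lemma

Let $K\subset E\times[0,\infty)$ be closed and convex. Whenever the slice $\{y\mid(y,\tau)\in K\}$ is nonempty, let $y(\tau)$ be its point of least norm, and put
$$U(\tau)=\eta|y(\tau)|^2+\rho\tau .$$
For other $\tau$ put $U(\tau)=+\infty$. Assume that $U$ is finite on an interval of positive length. Let $\mathbb P$ and $\mathbb E$ refer to a random $\tau$ whose density $p$ is proportional to $e^{-U}$.

**Lemma 2.2.** *Let $S(\tau)=\langle g,y(\tau)\rangle-h\tau$, where $|g|\le1$ and $h\in\mathbb R$. For $0\le a\le1$,*
$$\mathbb E\exp\big(-\eta\,(a+S-\mathbb ES)_+^2\big)\le\exp(-\eta a^2).$$

**Proof.**

1) The convex function $W(y,\tau)=\eta|y|^2+\rho\tau$ has weakly compact sublevel sets on $K$. Hence $U$ is convex and lower semicontinuous, and it has a minimizer $\tau_0$. As a function of one variable with these properties, $U$ is continuous on its domain.

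Take $\tau_0\le\tau\le\tau'$ in this domain. Since $U$ is nondecreasing to the right of $\tau_0$, the point $(y(\tau),\tau)$ minimizes $W$ over the part of $K$ whose last coordinate is at least $\tau$. The optimality condition and the quadratic form of $W$ give
$$\eta\,|y(\tau')-y(\tau)|^2\le U(\tau')-U(\tau). \tag{2.3}$$
The same holds for $\tau'\le\tau\le\tau_0$. In particular, $y(\cdot)$ is continuous.

2) Let $G(\tau)=\int_\tau^\infty p$. For $\tau_0\le\tau\le\tau'$ with $G(\tau')>0$, put
$$t=\ln\big(G(\tau)/G(\tau')\big).$$
Log-concavity gives $p(\tau'+s)p(\tau)\le p(\tau')p(\tau+s)$ for $s\ge0$. Integrating over $s$, we get
$$p(\tau)/G(\tau)\le p(\tau')/G(\tau').$$
This inequality says that $U(\tau')-U(\tau)\le t$. It also shows that $p/G\ge p(\tau_0)$ to the right of $\tau_0$, so that
$$t=\int_\tau^{\tau'}p/G\ \ge\ p(\tau_0)(\tau'-\tau).$$

Set
$$Y=\sqrt\eta\,\langle g,y\rangle,\qquad X=\sqrt\eta\,(S-\mathbb ES),\qquad \beta=\sqrt\eta\,|h|/p(\tau_0).$$
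Together with (2.3), the two bounds on $t$ yield
$$|Y(\tau')-Y(\tau)|\le\sqrt t,\qquad |X(\tau')-X(\tau)|\le\sqrt t+\beta t. \tag{2.4}$$
If $\tau$ is fixed and $\tau'$ has density $p$ conditioned on $\tau'\ge\tau$, then $t$ is exponentially distributed with mean 1. The mirror statements hold to the left of $\tau_0$.

Apply (2.4) with $\tau=\tau_0$ on each side of positive probability. Since $\mathbb EX=0$, $\mathbb Et=1$ and $\mathbb Et^2=2$, we obtain
$$\mathbb E|Y-\mathbb EY|\le1,\qquad (\mathbb EX^2)^{1/2}\le1+\sqrt2\,\beta,\qquad X(\tau_0)\le1+\beta. \tag{2.5}$$

Put $\theta=a\sqrt\eta\le0.01$ and $\varphi(x)=\exp(-(\theta+x)_+^2)$. We must prove that $\mathbb E\varphi(X)\le e^{-\theta^2}$.

3) *The case $\beta\ge12$.* The density of $\tau$ is at most $p(\tau_0)$, so $\mathbb E|\tau-\mathbb E\tau|\ge1/(4p(\tau_0))$. By (2.5), $\mathbb E|X|\ge\beta/4-1$. Therefore
$$\frac\beta8-\frac12\le\mathbb EX_+\le\frac12+(\mathbb EX^2)^{1/2}\,\mathbb P(X\ge\tfrac12)^{1/2}.$$
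It follows that
$$\mathbb P(X\ge\tfrac12)\ge\Big(\frac{\beta/8-1}{1+\sqrt2\beta}\Big)^2\ge\frac1{1300},$$
because the fraction increases with $\beta$. Hence
$$\mathbb E\varphi(X)\le1-\frac{1-e^{-1/4}}{1300}\le1-10^{-4}\le e^{-\theta^2}.$$

4) *The case $\beta<12$.* Let $T(x)=e^{-\theta^2}(1-2\theta x)$ be the tangent to $\varphi$ at 0. Since $\mathbb ET(X)=e^{-\theta^2}$, it suffices to prove $\mathbb E\varphi(X)\le\mathbb ET(X)$. First,
$$\varphi(x)\le T(x)\qquad\text{for }x\le13. \tag{2.6}$$
For $x\le-\theta$ this follows from $e^{-\theta^2}(1+2\theta^2)\ge1$. For $-\theta\le x\le13$ we have $|2\theta x|\le\frac12$, so
$$\ln(1-2\theta x)\ge-2\theta x-4\theta^2x^2\ge-2\theta x-x^2,$$
which is (2.6).

By (2.5), $X(\tau_0)<13$. Consider the part of the domain to the right of $\tau_0$. If $X$ stays below 13 there, (2.6) applies throughout. Otherwise let $\tau_1$ be the first point with $X(\tau_1)=13$. Then (2.6) applies on $[\tau_0,\tau_1]$.

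Suppose that the event $A=\{\tau\ge\tau_1\}$ has positive probability. Conditionally on $A$, (2.4) gives $|X-13|\le\sqrt t+12t$, with $t$ exponential of mean 1. Thus $\mathbb E[X\mid A]\le26$, and
$$\mathbb E[T(X)\mid A]\ge0.48\,e^{-\theta^2}>0.47 .$$
On the other hand, $t\le0.8$ implies $X\ge2$. So
$$\mathbb E[\varphi(X)\mid A]\le e^{-0.8}+e^{-4}<0.47 .$$
Hence the integral of $(T(X)-\varphi(X))\,p$ to the right of $\tau_0$ is nonnegative. The left side is handled in the same way. ∎

### 2.3. Methods

#### 2.3.1. Averaged Level Method (ALM)

**A. Description of ALM**

*Parameter:* $\rho>0$.

*Initialization:* any $x_1\in Q$, called the center.

*$i$-th step:*

1) Query the oracle at $x_i$. Stop if $f'(x_i)=0$.

2) Form $\psi_i$. Stop if $\psi_i\ge0$ on $Q$.

3) Set
$$x_{i+1}=\frac{\int_0^\infty\tau\,z_i(\tau)\,\omega_i(\tau)\,d\tau}{\int_0^\infty\tau\,\omega_i(\tau)\,d\tau}. \tag{2.7}$$

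If the method stops, then $f_i\ge f^*(i)$ on $Q$, and the best search point is optimal. Otherwise $Q_i(\tau)$ is nonempty for all large $\tau$, so the denominator is positive. The integrals converge because $re^{-\eta r^2}$ is bounded for $r\ge0$. The point $x_{i+1}$ is an average of points of $Q$ and therefore lies in $Q$.

**B. Efficiency estimate.** Put
$$B(d,\delta)=\frac{d^2}{\delta^2}+3+10^4\Big(\frac{3\rho}\delta+2\ln\frac d\rho\Big).$$

**Theorem 1.** *Suppose that ALM makes $N$ calls on* (Min). *Let $0<\varepsilon\le Ld$ and $N>B(d,\varepsilon/L)$.*

*(i) If $|x^*-x_1|\le d$, then $f^*(N)-f^*<\varepsilon$.*

*(ii) If $|x-x_1|\le d$ for all $x\in Q$, then $\Delta(N)<\varepsilon$.*

**Proof.** We shall derive from (2.1) and (2.7) alone that, for $N\ge1$ and $\delta>0$,
$$u\in Q,\quad |u-x_1|\le d,\quad \psi_N(u)\le-\delta\quad\Longrightarrow\quad N\le B(d,\delta). \tag{ALM.1}$$
The theorem follows from this and (2.2), with $\delta=\varepsilon/L$. For (i), take $u=x^*$. For (ii), take a minimizer of $f_N$ on $Q$.

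**B.1.** Translate so that $x_1=0$, and fix $1\le i\le N$. Let $K$ be the closure of
$$\{(y,\tau)\mid\tau>0,\ y/\tau\in Q,\ \tau\psi_{i-1}(y/\tau)\le-1\}.$$
This set is convex, since the perspective of a convex function is convex. Its slice at $\tau>0$ is $\tau Q_{i-1}(\tau)$.

In the notation of 2.2 we therefore have $y(\tau)=\tau z_{i-1}(\tau)$, and $p$ is proportional to $\omega_{i-1}$. Formula (2.7) says that
$$\mathbb Ey(\tau)=(\mathbb E\tau)\,x_i .$$
This is also true for $i=1$, when both sides vanish. Consequently
$$S(\tau)=\langle g_i,\,y(\tau)-\tau x_i\rangle$$
has mean zero.

**B.2.** Suppose that $Q_i(\tau)$ is nonempty, and put $y^+=\tau z_i(\tau)$. By (2.1), $y^+$ belongs to $\tau Q_{i-1}(\tau)$ and satisfies $\langle g_i,y^+-\tau x_i\rangle\le-1$. Since $y(\tau)$ is the projection of 0 onto $\tau Q_{i-1}(\tau)$,
$$|y^+|^2\ge|y(\tau)|^2+|y^+-y(\tau)|^2\ge|y(\tau)|^2+(1+S(\tau))_+^2 .$$
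Thus $\omega_i\le\omega_{i-1}\exp(-\eta(1+S)_+^2)$ wherever $\omega_{i-1}>0$, and $\omega_i=0$ elsewhere.

Let $Z_i=\int_0^\infty\omega_i$. Lemma 2.2 with $a=1$ gives $Z_i\le e^{-\eta}Z_{i-1}$. As $Z_0=1$,
$$Z_N\le e^{-\eta N}. \tag{ALM.2}$$

**B.3.** Let $u$ be as in (ALM.1). From $-\delta\ge\psi_N(u)\ge\langle g_1,u\rangle$ we get $\kappa:=d/\delta\ge1$.

For every $\tau\ge1/\delta$ we have $u\in Q_N(\tau)$, and so $|z_N(\tau)|\le d$. On the interval $1/\delta\le\tau\le(1+\kappa^{-2})/\delta$ this gives
$$\tau^2|z_N(\tau)|^2\le\kappa^2+3,\qquad \rho\tau\le2\rho/\delta .$$
Integrating over that interval,
$$Z_N\ge\frac{\rho}{\kappa^2\delta}\exp\Big(-\eta(\kappa^2+3)-\frac{2\rho}\delta\Big).$$
Comparison with (ALM.2) yields
$$N\le\kappa^2+3+\frac1\eta\Big(\frac{2\rho}\delta+2\ln\frac d\rho+\ln\frac\rho\delta\Big)\le B(d,\delta).\qquad∎$$

**Remark.** The average (2.7) need not be computed exactly. Suppose that, for $i\ge2$, the point $x_i\in Q$ is within $\sigma_i/\mathbb E\tau$ of it, where $0\le\sigma_i\le1$. Put $\sigma_1=0$. Then $\mathbb ES\ge-\sigma_i$ in B.1. Lemma 2.2 with $a=1-\sigma_i$ proves (ALM.1) with the conclusion
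$$\sum_{i\le N}(1-\sigma_i)^2\le B(d,\delta).$$
Summable errors $\sigma_i$ thus cost a bounded number of extra calls.

#### 2.3.2. Restarted Averaged Level Method (RALM)

Polyak's estimate (0.2) comes from projections onto sets known to contain $x^*$. Without $f^*$, a level is known to be safe once it has been attained. We therefore delay the projection until the following run has supplied such a level. Implication (ALM.1) applies to this level although it was not known in advance.

**A. Description of RALM**

*Parameter:* $\rho>0$.

*Initialization:* any $x_1\in Q$; set $c_1=c_2=x_1$.

*$k$-th run:*

1) Perform $2^k$ steps of a fresh copy of ALM with center $c_k$. If it stops, stop as well.

2) Let $F_k$ be the best value found in runs $1,\dots,k$. Let $H_k$ be the set of $x\in Q$ at which all cuts from these runs are at most $F_k$.

3) If $k\ge2$, set $c_{k+1}=\pi(c_{k-1},H_k)$.

**B. Efficiency estimate.** Now $f^*(i)$ denotes the best value in the first $i$ calls of the whole process. After a stop it is taken to be $f^*$.

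**Theorem 2.** *Let $d>0$ and $|x^*-x_1|\le d$. There is an integer $i_0\le C\ln(2+d/\rho)$ such that RALM satisfies*
$$\sum_{i>i_0}(f^*(i)-f^*)^2\le CL^2(d^2+\rho^2).$$
*In particular, $f^*(N)-f^*=o(N^{-1/2})$ on every problem* (Min). *If $Q$ has diameter $D\in(0,\infty)$ and $\rho=D$, then (0.4) holds.*

**Proof.** Assume first that the method never stops.

**B.1.** Each $H_k$ is closed and convex and contains $x^*$. Hence
$$|c_{k+2}-x^*|^2\le|c_k-x^*|^2-|c_{k+2}-c_k|^2 .$$
Treating even and odd indices separately, we get
$$|c_k-x^*|\le d,\qquad|c_{k+2}-c_k|\le d,\qquad\sum_k|c_{k+2}-c_k|^2\le2d^2. \tag{RALM.1}$$

**B.2.** Let $k_0$ be the least $k\ge1$ with $2^k\ge6+4\cdot10^4\ln(d/\rho)$. Fix $k\ge k_0$ and put $m=2^k$.

Suppose that $u\in Q$, that $|u-c_k|\le d$, and that all cuts of run $k$ are at most $F_k-L\delta$ at $u$, where $\delta>0$. The best value within run $k$ is at least $F_k$. By (2.2), the normalized model of that run is at most $-\delta$ at $u$. In particular $u\ne c_k$.

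Apply (ALM.1) with $|u-c_k|$ as the distance. By the choice of $k_0$,
$$\frac m2\le\frac{|u-c_k|^2}{\delta^2}+3\cdot10^4\,\frac\rho\delta .$$
Multiply by $2\delta^2$ and use $6\cdot10^4\rho\delta\le m\delta^2/2+C\rho^2/m$. The result is
$$2^k\delta^2\le4|u-c_k|^2+C\rho^2\,2^{-k}. \tag{RALM.2}$$
This inequality is trivial for $\delta=0$.

**B.3.** Taking $u=x^*$ and $L\delta=F_k-f^*$ in (RALM.2) shows that $F_k\to f^*$.

Next take $u=c_{k+2}\in H_{k+1}$ and $L\delta=F_k-F_{k+1}$. With $b_k=2^{k/2}(F_k-F_{k+1})$, relations (RALM.1) and (RALM.2) give
$$\sum_{k\ge k_0}b_k^2\le L^2(8d^2+C\rho^2). \tag{RALM.3}$$

If instead the method stops during run $r$, put $F_k=f^*$ for $k\ge r$. The preceding argument covers $k\le r-2$, and $b_k=0$ for $k\ge r$. The term $k=r-1$, if it occurs in the sum, is bounded by (RALM.2) with $u=x^*$. So (RALM.3) still holds, with 12 in place of 8.

**B.4.** We have
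$$2^{k/2}(F_k-f^*)=\sum_{j\ge0}2^{-j/2}\,b_{k+j}.$$
The triangle inequality in $\ell_2$ gives
$$\sum_{k\ge k_0}2^k(F_k-f^*)^2\le(1-2^{-1/2})^{-2}\sum_{k\ge k_0}b_k^2\le CL^2(d^2+\rho^2).$$
During the $2^{k+1}$ calls of run $k+1$ we have $f^*(i)\le F_k$. This proves the first claim, with $i_0=2^{k_0+1}-2$.

A nonincreasing summable sequence is $o(1/N)$, which gives the second claim. For the last one take $d=\rho=D$. Then $i_0$ is an absolute constant, and each of the first $i_0$ errors is at most $LD$. ∎

## 3. A method for (Sad) and (Var)

### 3.1. Notation

We use the truncated model of [LNN 1991] and its way of recovering a solution.

*Model and gap:* $\phi_i(x)=\max_{j\le i}\langle F(x_j),x-x_j\rangle$ and $\Delta(i)=-\min_Q\phi_i$.

*Normalized model:* $\psi_i(x)=\max_{j\le i}\langle F(x_j),x-x_j\rangle/|F(x_j)|$.

*Approximate solution:* by the minimax theorem there are weights $r_j\ge0$ with sum 1 such that
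$$\sum_{j\le i}r_j\langle F(x_j),x_j-u\rangle\le\Delta(i)\qquad\text{for all }u\in Q. \tag{3.1}$$
Put $\bar x_i=\sum_jr_jx_j$.

**Remark 3.1.1.** In both problems, $\varepsilon(\bar x_i)\le\Delta(i)$.

□ For (Var), monotonicity gives $\langle F(u),x_j-u\rangle\le\langle F(x_j),x_j-u\rangle$. For (Sad), with $x_j=(v_j,w_j)$ and $u=(v,w)$, the two subgradient inequalities give
$$f(v_j,w)-f(v,w_j)\le\langle F(x_j),x_j-u\rangle .$$
Average with the weights $r_j$ and use (3.1). For (Sad), also use convexity in $v$ and concavity in $w$. ∎

### 3.2. ALM for (Sad) and (Var)

**A. Description.** Run the method of 2.3.1 with $F$ in place of $f'$ and with the normalized model above. If it stops at step $i$, then $\Delta(i)\le0$ and $\bar x_i$ is a solution.

**B. Efficiency estimate.**

**Theorem 3.** *Let $|x-x_1|\le R$ on $Q$, and let $0<\varepsilon\le LR$. If the method makes $N>B(R,\varepsilon/L)$ calls, then $\varepsilon(\bar x_N)\le\Delta(N)<\varepsilon$.*

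**Proof.** The models satisfy (2.1) with $g_i=F(x_i)/|F(x_i)|$, so (ALM.1) holds. If $\Delta(N)\ge\varepsilon$, a minimizer $u$ of $\phi_N$ on $Q$ satisfies $\psi_N(u)\le-\varepsilon/L$. Then $N\le B(R,\varepsilon/L)$, a contradiction. ∎

## 4. Lower bounds for (Min)

In this section $E$ is infinite-dimensional and $Q$ is a ball centered at 0. Statements about the first $N$ search points need only dimension $2N+1$. Methods are deterministic and may know $L$ and $Q$. An output point is counted as a search point.

Both proofs use the resisting oracle of [NYu 1983]. We build a list of affine functions, and answer each query with the value and gradient of the first maximizing function in the current list. These answers are valid for the supremum of the final list, provided that no function added later exceeds an answered value at its query point.

### 4.1. Convergence curves

**Proposition 4.** *Let $Q$ have radius $d$, and let $a_1\ge a_2\ge\dots\ge0$ satisfy $\sum a_i^2\le d^2$. For every method there is a problem* (Min) *with $f^*(i)-f^*\ge La_i$ for all $i$.*

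**Proof.** At step $i$ choose a unit vector $e_i$ orthogonal to $x_1,\dots,x_i$ and $e_1,\dots,e_{i-1}$. Add the function $L(\langle e_i,x\rangle+a_i)$ to the list.

The answer at $x_i$ is at least $La_i$. A function added at a later step $j$ takes the value $La_j\le La_i$ there, so the answers are valid. All the functions vanish at $-\sum_i a_ie_i\in Q$, so $f^*\le0$. ∎

Thus (0.4) describes the worst-case convergence curves up to a constant factor. Taking $a_i=\varepsilon/L$ for $i\le(Ld/\varepsilon)^2$, and $a_i=0$ afterwards, gives the classical lower bound. It shows that the leading constant in (0.3) cannot be reduced.

### 4.2. The remainder is unbounded

If $\varepsilon$ is known, $(Ld/\varepsilon)^2+O(1)$ search points suffice [DTe 2016]. A single method cannot achieve this for all $\varepsilon$, even when $L$ and the radius are known. A related doubly logarithmic obstruction, for an unknown distance, appears in [MD 2024].

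**Proposition 5.** *Let $L=1$, let $Q$ be the unit ball, and let $k\ge1$. For every method that is not given $\varepsilon$, there are a number*
$$\varepsilon\in\big[\,2^{-(k+3)2^{k+1}},\ 1/16\,\big]$$
*and a problem* (Min) *on which each of the first $\varepsilon^{-2}+k-4$ search points has error at least $\varepsilon$.*

**Proof.**

1) Put $q=2^{k+3}$ and fix a unit vector $e_0$. Write $t(x)=\langle e_0,x\rangle$ and $t_i=t(x_i)$. The list starts with the function $-t(x)$. The initial candidates for $\varepsilon$ are $q^{-r}$, $1\le r\le2^{k+1}-1$.

At step $i\le k$, compare the candidates with $\varepsilon\ge t_i$ and those with $q\varepsilon\le t_i$. At most one candidate is in neither group. Keep the larger group. If it is the first, call $x_i$ *near*. If it is the second, call $x_i$ *far* and add the function
$$2^{-i}\big(t(x)-t_i/2\big)$$
before answering. At least $2^{k+1-i}-1$ candidates remain after step $i$. After step $k$, fix a remaining candidate $\varepsilon$.

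2) We check these answers. If $x_j$ is far and $t(x)\le2\varepsilon$, then
$$2^{-j}\big(t(x)-t_j/2\big)\le2^{-k}(2-2^{k+2})\,\varepsilon\le-3\varepsilon. \tag{4.1}$$
At a near point the answer is at least $-t_i\ge-\varepsilon$. By (4.1), no function added at a far point exceeds it.

At a far point $x_i$ the answer is at least $2^{-i-1}t_i>0$. A function added at a far point $x_j$ with $j>i$ is at most $2^{-j}t_i\le2^{-i-1}t_i$ there.

3) Put $m=\varepsilon^{-2}-4$, a positive integer. At steps $i=k+1,\dots,k+m$, add the function $\langle e_i,x\rangle-\varepsilon$. Here $e_i$ is a unit vector orthogonal to $x_1,\dots,x_i$ and to all previously chosen $e_j$, including $e_0$.

This function equals $-\varepsilon$ at $x_1,\dots,x_i$. Hence all $k+m$ answers are valid, and all are at least $-\varepsilon$.

The point $u=2\varepsilon e_0-\varepsilon\sum_{i=k+1}^{k+m}e_i$ has norm 1. By (4.1) and direct substitution, every function in the list is at most $-2\varepsilon$ at $u$. So $f^*\le-2\varepsilon$. ∎

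For the unit ball and $L=1$, consider methods that must serve every accuracy in $[\varepsilon_0,1]$. Proposition 5 shows that their worst excess over $\varepsilon^{-2}$ is at least $(1-o(1))\log_2\ln(1/\varepsilon_0)$ as $\varepsilon_0\to0$. Theorem 1 with $\rho=\varepsilon_0$ shows that an excess of $O(\ln(2/\varepsilon_0))$ is attainable. The exact order remains open.
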